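\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Oc}{\mathcal{O}}

\title{Quadratic-Time Multivariate Polynomial Interpolation\\ Directly from Lagrange's Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $m\geq1$, $n\geq0$ and $N=\binom{m+n}{m}$. The \emph{polynomial interpolation problem} asks for $N$ suitably chosen nodes in $\R^m$ and for the monomial coefficients of the unique polynomial of degree at most $n$ that matches a given function there. Hecht, Cheeseman, Hoffmann and Sbalzarini showed that $\Oc(N^2)$ time and $\Oc(mN)$ storage suffice, with arithmetic operations and function evaluations at unit cost. We give a short proof that simply adds up Lagrange's formula. On the integer points of the simplex $0\leq x_1\leq\dots\leq x_m\leq n$, and on every translate of this set, the Lagrange polynomials of neighboring nodes differ in one linear factor, and each factor has at most three terms. A walk through the nodes therefore expands all of these polynomials at an average cost of $\Oc(N)$ each. No linear system is solved and the problem is never split into sub-problems. For these nodes, the same walk yields the entire inverse Vandermonde matrix in $\Oc(N^2)$ time.
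\end{abstract}

\section{Introduction}

Interpolation by polynomials underlies many methods of scientific computing, from quadrature to finite elements. We write $\Pi_{m,n}$ for the space of real polynomials in $m$ variables of total degree at most $n$. Its dimension is $N=N(m,n)=\binom{m+n}{m}$. A set $P\subseteq\R^m$ of $N$ nodes is \emph{generic}, or unisolvent, if arbitrary values on $P$ are attained by exactly one element of $\Pi_{m,n}$. Equivalently, the Vandermonde matrix of $P$ is invertible.

\begin{problem}[PIP]
For given $m,n$ and $f:\R^m\to\R$, find a generic set $P$ and the monomial coefficients of the polynomial $Q\in\Pi_{m,n}$ that equals $f$ on $P$.
\end{problem}

Gaussian elimination on the Vandermonde matrix takes $\Oc(N^3)$ time and $\Oc(N^2)$ storage. Hecht, Cheeseman, Hoffmann and Sbalzarini \cite{HCHS} lowered these bounds to $\Oc(N^2)$ and $\Oc(mN)$. They split the nodes along a hyperplane, which leaves problems with parameters $(m-1,n)$ and $(m,n-1)$, and they treat univariate and linear problems as base cases. The splitting was streamlined in \cite{HHCS}, with $\Oc(N)$ storage, and developed into a divided difference scheme for downward closed exponent sets in \cite{Curse,BLT}.

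Two other routes are known. On triangular parts of tensor grids one can pass from values to Newton coefficients, and from these to monomial coefficients, one variable at a time \cite{HS,HH}. This takes $N\cdot\mathrm{poly}(m,n)$ operations. The simplest account we know is that of Fischer, Kallmayer and Wennmann \cite{FKW}, who use a recursion on $m$ and $LU$-decompositions of univariate Vandermonde matrices. Alternatively, nodes whose coordinates are powers of distinct primes turn the PIP into a transposed univariate Vandermonde system \cite{CKL,Zippel}.

In dimension $1$ there is a more direct method. One writes down Lagrange's formula and obtains each summand by a synthetic division, at linear cost \cite{Traub,GO}. We show that this method works in every dimension. The explicit Lagrange polynomials on the lattice points of a simplex are classical \cite{Silvester,Nicolaides,CY,Olmsted}. Their product structure has been used for evaluation at a point \cite{LG}, and Rothblum \cite{Rothblum} obtains each \emph{value} of the multilinear Lagrange basis from the preceding one by exchanging a factor along a Gray code. Our contribution is to perform such exchanges on whole coefficient arrays, with the simplex placed so that every factor is a trinomial. We have not found this argument in the literature. The proof below uses none of the cited results.

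\subsection{Outline}
Section~\ref{sec:main} states the theorem. Section~\ref{sec:lagrange} gives the nodes and their Lagrange polynomials, and section~\ref{sec:linear} records the cost of multiplying and dividing by a trinomial. Section~\ref{sec:alg} contains the algorithm and completes the proof. In section~\ref{sec:disc} we compare it with the earlier proofs.

\section{Main Result}\label{sec:main}

As in \cite{HCHS}, an arithmetic operation, an array access and an evaluation of $f$ each count as one step, and storage is the number of stored numbers. We prove the main theorem of \cite{HCHS} in the more precise of its two forms, which allows an arbitrary translation of the nodes.

\begin{theorem}[Main Result]\label{thm:main}
Let $m\geq1$, $n\geq0$, $\mu\in\R^m$ and $f:\R^m\to\R$. In $\Oc(N^2)$ time and $\Oc(mN)$ storage, with absolute implied constants, one can compute
\begin{enumerate}
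\item[i)] a generic set $P\subseteq\R^m$ that depends only on $m$ and $n$;
\item[ii)] the monomial coefficients of the unique $Q\in\Pi_{m,n}$ that equals $f$ on $P+\mu$.
\end{enumerate}
\end{theorem}

For $n=0$ the answer is $P=\{0\}$ and $Q=f(\mu)$. Here the origin is returned as a symbol, since no algorithm can write out $m$ coordinates in $\Oc(1)$ steps. From now on $n\geq1$, so that $m,n<N$.

\section{Lagrange Polynomials on a Simplex}\label{sec:lagrange}

Let $\N=\{0,1,2,\dots\}$, let $e_1,\dots,e_m$ be the unit vectors, and write $|\alpha|=\alpha_1+\dots+\alpha_m$. The set
\[
A=\{\alpha\in\N^m : |\alpha|\leq n\},\qquad \#A=N,
\]
indexes both the monomials and the nodes. For $\alpha\in A$ we put $\alpha_0:=n-|\alpha|$.

\begin{definition}
The node set $P$ consists of the points
\[
p_\alpha=(\alpha_1,\ \alpha_1+\alpha_2,\ \dots,\ \alpha_1+\dots+\alpha_m),\qquad\alpha\in A.
\]
These are the integer points of the simplex $0\leq x_1\leq\dots\leq x_m\leq n$. The gaps in this chain of inequalities are
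\[
g_0(x)=n-x_m,\qquad g_1(x)=x_1,\qquad g_i(x)=x_i-x_{i-1}\quad(2\leq i\leq m),
\]
so $g_i(p_\alpha)=\alpha_i$ for $0\leq i\leq m$. For $0\leq i\leq m$, $1\leq k\leq n$ and $\alpha\in A$ we set
\begin{equation}\label{eq:L}
\ell_{i,k}(x)=\frac{g_i(x-\mu)-k+1}{k},\qquad
L_\alpha=\prod_{i=0}^m\ \prod_{k=1}^{\alpha_i}\ell_{i,k}.
\end{equation}
\end{definition}

\begin{lemma}[Lagrange's formula]\label{lem:lagrange}
For every $\mu$ the set $P+\mu$ is generic, and the interpolant of $f$ on it is
\begin{equation}\label{eq:Q}
Q=\sum_{\alpha\in A}f(p_\alpha+\mu)\,L_\alpha.
\end{equation}
\end{lemma}

\begin{proof}
Each $L_\alpha$ is a product of $n$ linear factors, and
\[
L_\alpha(p_\beta+\mu)=\prod_{i=0}^m\binom{\beta_i}{\alpha_i},\qquad\beta\in A.
\]
This is $1$ for $\beta=\alpha$. Otherwise it is $0$, because $\sum_{i=0}^m\alpha_i=\sum_{i=0}^m\beta_i$ forces $\beta_i<\alpha_i$ for some $i$. Thus \eqref{eq:Q} interpolates any $f$. The evaluation map $\Pi_{m,n}\to\R^N$ is therefore onto, and bijective since the dimensions agree.
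\end{proof}

Let $|\alpha|<n$ and $1\leq i\leq m$. Passing from $\alpha$ to $\alpha+e_i$ raises $\alpha_i$ and lowers $\alpha_0$ by one. By \eqref{eq:L}, exactly one factor is exchanged:
\begin{equation}\label{eq:swap}
L_{\alpha+e_i}\big/\ell_{i,\alpha_i+1}=L_\alpha\big/\ell_{0,\alpha_0},
\end{equation}
and both sides are polynomials of degree $n-1$.

\begin{example}
For $m=n=2$ and $\mu=0$, in variables $(x,y)$, the nodes and their polynomials are
\[
\begin{array}{lll}
(0,0):\ (2-y)\,\frac{1-y}{2},\quad & (1,1):\ (2-y)\,x,\quad & (2,2):\ x\,\frac{x-1}{2},\\[4pt]
(1,2):\ x\,(y-x), & (0,1):\ (2-y)(y-x),\quad & (0,2):\ (y-x)\,\frac{y-x-1}{2}.
\end{array}
\]
\end{example}

\section{Multiplication and Division by Trinomials}\label{sec:linear}

We store $G\in\Pi_{m,n}$ as the array of its monomial coefficients $(G_\gamma)_{\gamma\in A}$, in lexicographic order. Thus $\gamma$ precedes $\delta$ if the first non-zero entry of $\delta-\gamma$ is positive. Counting through $A$ in this order lists all $\gamma$, $|\gamma|$ and $p_\gamma$ in $\Oc(mN)$ steps.

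We also need the positions of neighboring indices (see \cite{deBoor} for a general treatment). The map $\gamma\mapsto\gamma+e_i$ is an order-preserving bijection from the sublist with $|\gamma|<n$ to the sublist with $\gamma_i>0$. Pairing off these two sublists for each $i$ gives tables of the positions of all $\gamma\pm e_i\in A$, in $\Oc(mN)$ time and storage. With the tables, schoolbook multiplication and long division take constant time per coefficient:

\begin{lemma}\label{lem:trinomial}
Let $\ell$ be one of the $\ell_{i,k}$, and let $H=\ell G$ with $\deg G<n$. Then each of $G$ and $H$ can be computed from the other in $\Oc(N)$ steps.
\end{lemma}

\begin{proof}
We have $\ell=ax_r+bx_s+c$ with $a\neq0$ and $r<s$, where the terms with $b$ are omitted if $\ell$ involves only one variable. Comparing coefficients gives
\[
H_\gamma=a\,G_{\gamma-e_r}+b\,G_{\gamma-e_s}+c\,G_\gamma,\qquad\gamma\in A,
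\]
with $G_\delta=0$ unless $\delta\in\N^m$ and $|\delta|<n$. This computes $H$ from $G$. For $\gamma=\delta+e_r$ with $|\delta|<n$, the same equation reads
\[
G_\delta=\big(H_{\delta+e_r}-b\,G_{\delta+e_r-e_s}-c\,G_{\delta+e_r}\big)/a.
\]
Both indices of $G$ on the right come after $\delta$, so one backward pass computes $G$ from $H$.
\end{proof}

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg} is a depth-first search of $A$. It carries along one array $L$, holding the Lagrange polynomial of the current node, and one array $Q$, holding the partial sum of \eqref{eq:Q}.

\begin{algorithm}[ht]
\caption{Summation of Lagrange's formula}\label{alg}
\begin{algorithmic}[1]
\State List $A$ and $P$, and build the tables of section~\ref{sec:linear}
\State $L\gets\ell_{0,1}\cdots\ell_{0,n}$;\quad $Q\gets0$;\quad \Call{Visit}{$0$};\quad \Return $P$, $Q$\label{line:init}
\Statex
\Procedure{Visit}{$\alpha$}
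  \State Mark $\alpha$;\quad $Q\gets Q+f(p_\alpha+\mu)\,L$\label{line:add}
  \For{$i=1,\dots,m$}
    \If{$|\alpha|<n$ and $\alpha+e_i$ is unmarked}
      \State $L\gets(L/\ell_{0,\alpha_0})\cdot\ell_{i,\alpha_i+1}$\label{line:go}
      \State \Call{Visit}{$\alpha+e_i$}
      \State $L\gets(L/\ell_{i,\alpha_i+1})\cdot\ell_{0,\alpha_0}$\label{line:back}
    \EndIf
  \EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every $\alpha\in A$ can be reached from $0$ by adding unit vectors, so the search visits it, and the marks ensure that it does so only once. Line~\ref{line:init} sets $L=L_0$. By \eqref{eq:swap}, line~\ref{line:go} turns $L_\alpha$ into $L_{\alpha+e_i}$ and line~\ref{line:back} turns it back, both divisions being exact. Hence $L=L_\alpha$ whenever \textsc{Visit}$(\alpha)$ begins or ends. The output is therefore the sum \eqref{eq:Q}, and Lemma~\ref{lem:lagrange} gives i) and ii).

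There are $n+4(N-1)$ multiplications and divisions by a trinomial, each costing $\Oc(N)$ by Lemma~\ref{lem:trinomial}. Line~\ref{line:add} costs $\Oc(N)$ and is executed $N$ times. All other work takes $\Oc(mN)$ steps. Since $m,n<N$, the total is $\Oc(N^2)$.

The lists and tables occupy $\Oc(mN)$ storage. Apart from them we keep $L$, $Q$, one scratch array, the marks, and at most $n+1$ pending calls, each consisting of a list position and a loop counter. This adds $\Oc(N)$.
\end{proof}

\begin{corollary}\label{cor:inverse}
The inverse of the Vandermonde matrix $V=\big((p_\beta+\mu)^\gamma\big)_{\beta,\gamma\in A}$ can be written out, column by column, in $\Oc(N^2)$ time with $\Oc(mN)$ working storage.
\end{corollary}

\begin{proof}
Since $L_\alpha(p_\beta+\mu)=\delta_{\alpha\beta}$, the coefficient array of $L_\alpha$ is column $\alpha$ of $V^{-1}$. Output it in line~\ref{line:add}.
\end{proof}

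\begin{remark}
The position of the simplex matters for the count. On the standard simplex, $g_0$ would be $n-x_1-\dots-x_m$, which has $m+1$ terms, and the same argument would give only $\Oc(mN^2)$.
\end{remark}

\section{Discussion and Conclusions}\label{sec:disc}

\subsection{Summary}
The proof consists of Lagrange's formula, long division by a trinomial, and a walk through the nodes. Each of the earlier routes has steps that are absent here.

The proofs by splitting \cite{HCHS,HHCS,Curse,BLT} need a theorem on how genericity passes from two sub-problems to the whole, a rule for correcting the data of the second sub-problem by the solution of the first, and an induction for the runtime. The grid algorithms \cite{HS,HH,FKW} need two different triangular transforms in each variable, together with an argument that these remain valid on a truncated grid. The reduction in \cite{CKL,Zippel} needs a fast solver for transposed Vandermonde systems, and then a separate change of variables to accommodate $\mu$.

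In the present proof there are no unknowns to solve for, because the weights in \eqref{eq:Q} are the given function values. One formula yields both the genericity of the nodes and the interpolant. The translation $\mu$ only changes the constant terms of the factors, and the runtime is found by counting array passes. The argument also gives Corollary~\ref{cor:inverse}, whose time bound is optimal for writing out a dense $N\times N$ array.

\subsection{Generalizations}
We divide only by $\pm k$ and $\pm1/k$ with $1\leq k\leq n$. The proof therefore holds over every field whose characteristic is $0$ or greater than $n$. Moreover, replacing $x-\mu$ in \eqref{eq:L} by $D^{-1}(x-\mu)$, with $D$ an invertible diagonal matrix, keeps every factor a trinomial. The same bounds thus hold for the nodes $DP+\mu$, which can be placed in any box in $\R^m$ with non-empty interior.

\subsection{Remaining Problems}
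Theorem~\ref{thm:main}, like its original in \cite{HCHS}, counts exact arithmetic operations on nodes that the algorithm chooses. Our nodes are equispaced, and we make no claim about floating-point stability or approximation quality. The Newton methods \cite{BLT,HS,HH,FKW} admit more general nodes and exponent sets, and the grid algorithms are asymptotically faster for a single interpolant when $m$ and $n$ both grow. It would be interesting to know whether an equally direct summation exists for nodes of Chebyshev type.

\end{document}
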